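# A short proof of the limit theorem for empirical active information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Díaz-Pachón and Hössjer showed that two estimators of active information are asymptotically normal, and that the associated tests of fine-tuning have exponentially small significance levels with explicit rates. This article gives a short proof that uses no limit theorem beyond the central limit theorem. The key observation is that the rejection region is itself the target of a search, namely the search formed by all $n$ runs. One elementary computation, applied first to one run and then to $n$ runs, gives both the asymptotic variance and the exponential rate. The extensions to an unknown null distribution are also treated. Some of their assertions need correction, as two examples show.

**Keywords:** active information; exponential tilting; fine-tuning; large deviations; statistical estimation and testing

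## 1. Introduction

The No Free Lunch theorems [1] imply that a search can outperform blind sampling only by exploiting features of the problem at hand. Dembski and Marks [2] measured this advantage by the active information (actinfo)

$$I^+=\log\frac{P(A)}{P_0(A)}.$$

Here $A$ is the target, while $P$ and $P_0$ are the distributions of the informed and the blind search.

### 1.1. Fine-tuning and earlier proofs

Díaz-Pachón and Hössjer [3] estimate $I^+$ from $n$ independent runs and declare fine-tuning when the estimate reaches a threshold. Their central result, Propositions 4 and 5 of [3], gives the normal limits of a nonparametric and a parametric estimator, and the exact exponential rates of the two significance levels. It will be called the *main theorem*. Propositions 6 and 7 of [3] extend it to models with nuisance parameters.

The proof in [3] invokes the asymptotic theory of $M$-estimators and, twice, the large deviation theorem of Cramér and Chernoff [4,5]. It also needs a monotonicity argument and a separate calculation of the derivative of the actinfo.

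Both imported results have known shortcuts. In an exponential family the maximum likelihood estimator is a function of a sample mean [6,7], and this classical fact is used below. Large deviations of that estimator are studied in [8]. Cramér's theorem has short proofs by superadditivity and convex duality [9], by relative entropy [10], and, for Bernoulli variables, by Fano's inequality [11].

Closest to the present argument is the classical proof that tilts the mean onto the threshold and then estimates the contribution of a window above it [4,12,13]. The tilt is kept here, and convexity replaces the window. The convexity step is a form of Jensen's inequality for the tilted law conditioned on the rare event. Such conditioning also appears in [10], and related exact identities are given in [14].

### 1.2. The present article

The ingredients are thus classical. The simplification is that no separate large deviation argument is needed, because the tail bounds come from the computation that is required anyway for the variance.

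Section 2 fixes the notation and Section 3 records this computation. Section 4 states the main theorem and its extensions. Section 5 gives counterexamples to two rates claimed in the extensions of [3], and Section 6 compares the proofs. All proofs are in Section 7, where the first two together form the complete proof of the main theorem.

## 2. Specificity, target and tilting

Let $P_0$ be a probability measure on an arbitrary measurable space $\Omega$, and let $f:\Omega\to\mathbb R$ be a measurable specificity function. The target is

$$A=\{x;\ f(x)\ge f_0\},\qquad 0<P_0(A)<1.$$

As in [3], the tilted distributions

$$dP_\theta=e^{\theta f-\Lambda(\theta)}\,dP_0,\qquad \Lambda(\theta)=\log E_0\,e^{\theta f},$$

are assumed to exist for all $\theta\ge0$. They all have the same null sets. By dominated convergence, $\Lambda$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, where

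$$m(\theta):=\Lambda'(\theta)=E_\theta f,\qquad v(\theta):=\Lambda''(\theta)=\operatorname{Var}_\theta f. \tag{1}$$

Since $f$ is not almost surely constant, $v>0$. The Kullback–Leibler divergence of the tilt is

$$D(P_\theta\Vert P_0)=\theta m(\theta)-\Lambda(\theta). \tag{2}$$

## 3. Active information of a tilted search

Write $I^+(\theta)=\log[P_\theta(A)/P_0(A)]$, and put $P_\infty(A)=1$.

**Proposition 1.** *The function $I^+$ increases continuously from $0$ to $-\log P_0(A)$, and for $0<\theta<\infty$*

$$\frac{dI^+}{d\theta}=\frac{\operatorname{Cov}_\theta(f,1_A)}{P_\theta(A)}>0. \tag{3}$$

*If moreover $f_0=m(\theta)$, then*

$$0\le I^+(\theta)-D(P_\theta\Vert P_0)\le\theta\sqrt{\frac{v(\theta)}{P_\theta(A)}}. \tag{4}$$

Thus, when the target consists of the outcomes that are at least as specified as the tilted mean, the actinfo equals the divergence up to a term proportional to a standard deviation. Over $n$ runs the divergence grows like $n$, whereas the standard deviation grows like $\sqrt n$.

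## 4. Estimation and testing

Let $X_1,\dots,X_n$ be independent with distribution $Q$, and set $\bar f=n^{-1}\sum_i f(X_i)$.

### 4.1. Known null distribution

For $y\in\mathbb R$, let $t(y)$ maximize the strictly concave function $\theta y-\Lambda(\theta)$ over $\theta\ge0$, with $t(y)=\infty$ if this function is increasing throughout. Put

$$\hat\theta=t(\bar f),\qquad \theta^*=t(E_Qf).$$

Then $\hat\theta$ is the maximum likelihood estimator. Since $D(Q\Vert P_\theta)=D(Q\Vert P_0)-\theta E_Qf+\Lambda(\theta)$, the parameter $\theta^*$ minimizes this divergence whenever it is finite. This is the definition of $\theta^*$ in [3].

The empirical actinfo is $\hat I_n^+=\log[\hat Q(A)/P_0(A)]$, where

$$\hat Q(A)=P_{\hat\theta}(A)\quad\text{(parametric)},\qquad \hat Q(A)=\frac1n\sum_{i=1}^n1_A(X_i)\quad\text{(nonparametric)}.$$

Fix a threshold $0<I_{\min}<-\log P_0(A)$ and let $p_{\min}=P_0(A)e^{I_{\min}}$. By Proposition 1, exactly one $\theta_{\min}\in(0,\infty)$ satisfies $P_{\theta_{\min}}(A)=p_{\min}$. The test rejects $Q=P_0$ when $\hat I_n^+\ge I_{\min}$, so its significance level is

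$$\alpha_n=P_0^n(\hat I_n^+\ge I_{\min}).$$

**Proposition 2 (main theorem).**

*(a) For the parametric estimator, if $\operatorname{Var}_Qf<\infty$ and $0<\theta^*<\infty$, then*

$$\sqrt n\,\big(\hat I_n^+-I^+(\theta^*)\big)\xrightarrow{\mathcal L}N\!\left(0,\ \frac{\operatorname{Cov}^2_{\theta^*}(f,1_A)\,\operatorname{Var}_Qf}{P^2_{\theta^*}(A)\,\operatorname{Var}^2_{\theta^*}f}\right).$$

*(b) For the nonparametric estimator, if $Q(A)>0$, then*

$$\sqrt n\left(\hat I_n^+-\log\frac{Q(A)}{P_0(A)}\right)\xrightarrow{\mathcal L}N\!\left(0,\ \frac{1-Q(A)}{Q(A)}\right).$$

*(c) For both tests,*

$$nC\le-\log\alpha_n\le nC+O(\sqrt n), \tag{5}$$

*so that $-n^{-1}\log\alpha_n\to C$. The rate of the parametric test is*

$$C=\sup_{\phi>0}\{\phi\,m(\theta_{\min})-\Lambda(\phi)\}=D(P_{\theta_{\min}}\Vert P_0), \tag{6}$$

*and that of the nonparametric test is*

$$C=p_{\min}\log\frac{p_{\min}}{P_0(A)}+(1-p_{\min})\log\frac{1-p_{\min}}{1-P_0(A)}. \tag{7}$$

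**Remark 1.** This contains Propositions 4 and 5 of [3]. The condition $\theta_{\min}<\theta^*$ stated there is relaxed to $\theta^*>0$, and the other hypotheses only ensure that the formulas make sense. The bound $\alpha_n\le e^{-nC}$ for every $n$ and the error term in (5) come at no extra cost.

The endpoint thresholds are immediate. If $p_{\min}=1$, the nonparametric level is $P_0(A)^n$. If $I_{\min}=0$, the parametric level is $1$ and the nonparametric level tends to $1/2$, so both rates vanish.

### 4.2. Unknown null distribution

Now let $P_0=P_{0\xi}$ with $\xi$ unknown, and put

$$P_{0\max}(A)=\sup_{\xi'}P_{0\xi'}(A),\qquad B=\log\frac{P_{0\xi}(A)}{P_{0\max}(A)}.$$

The one-sample and two-sample estimators of [3] are

$$\hat I_n^+=\log\frac{\hat Q(A)}{P_{0\max}(A)},\qquad \hat I_{nn_0}^+=\log\frac{\hat Q(A)}{P_{0\hat\xi}(A)},$$

where $\hat\xi$ is the maximum likelihood estimator from an independent null sample of size $n_0$. The numerator is either the relative frequency of $A$ or $P_{\hat\eta}(A)$. In the latter case, $\hat\eta$ is the maximum likelihood estimator in a family of densities $p_\eta$ with a finite-dimensional parameter $\eta=(\theta,\xi)$.

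A general family requires regularity conditions, which are implicit in [3]. The customary ones are used here [15]. Let $\eta^*$ minimize $D(Q\Vert P_\eta)$, and let $\psi_\eta$ and $\psi'_\eta$ be the gradient and Hessian of $\log p_\eta$. Call the family *regular at $Q$* if, for some open ball $U$ of parameters centered at $\eta^*$:

- $\hat\eta\to\eta^*$ in probability, and $p_\eta(x)$ is positive and twice continuously differentiable in $\eta\in U$;
- $J=E_Q[\psi_{\eta^*}\psi_{\eta^*}^T]$ and $E_Q\sup_U\|\psi'_\eta\|$ are finite, and $H=E_Q\psi'_{\eta^*}$ is invertible;
- $P_{\eta^*}(A)>0$, and $P_\eta(A)$ can be differentiated under the integral sign at $\eta^*$.

With $a=E_{\eta^*}[\psi_{\eta^*}\mid A]$, define

$$(q,V_1)=\begin{cases}\big(Q(A),\ [1-Q(A)]/Q(A)\big),&\text{nonparametric},\\[2pt] \big(P_{\eta^*}(A),\ a^TH^{-1}JH^{-1}a\big),&\text{parametric},\end{cases}$$

and $I_q^+=\log[q/P_{0\xi}(A)]$.

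**Proposition 3.** *Assume $Q(A)>0$ in the nonparametric case and regularity at $Q$ in the parametric case.*

*(a) With one sample, $\sqrt n(\hat I_n^+-I_q^+-B)\xrightarrow{\mathcal L}N(0,V_1)$.*

*(b) Suppose the null family is regular at $P_{0\xi}$, and that its quantities $a_0,H_0,J_0$ satisfy the information identity $H_0=-J_0$. If $n/n_0\to\lambda\in(0,\infty)$, then*

$$\sqrt n(\hat I_{nn_0}^+-I_q^+)\xrightarrow{\mathcal L}N\big(0,\ V_1+\lambda\,a_0^TJ_0^{-1}a_0\big).$$

*(c) If $p_{\min}e^{-B}<1$, the one-sample nonparametric test satisfies Proposition 2(c) with $P_0=P_{0\xi}$ and with $p_{\min}e^{-B}$ in place of $p_{\min}$. So does the parametric test based on scalar tilting, provided $\xi$ is held at its true value in the numerator.*

**Remark 2.** Proposition 3 differs from Propositions 6 and 7 of [3] in three respects, all unavoidable. First, [3] centers the parametric estimators using $Q(A)$, which by (a) and (b) is correct exactly when $P_{\eta^*}(A)=Q(A)$. Second, [3] asserts the parametric rate in (c) when $\xi$ is estimated jointly with $\theta$. Third, it asserts the same rates, with $B=0$, for the two-sample tests. The next section refutes the last two assertions. The main theorem is unaffected.

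## 5. Examples

**Example 1 (Joint estimation changes the rate).** Let $\Omega=\{0,1,2\}$, $f(x)=x$, $A=\{2\}$ and $P_{0\xi}=(\xi,1-2\xi,\xi)$ for $0<\xi\le1/2$. Then $P_{0\max}(A)=1/2$, and the tilts of these distributions are exactly the probability vectors with $q_2\ge q_0>0$.

Take $\xi=1/3$ and $I_{\min}=\log(8/7)$, so that the test rejects when $\hat Q(A)\ge4/7$. The tilt of $P_{0\xi}$ with target probability $4/7$ is $(1,2,4)/7$. Proposition 6 of [3] therefore gives the parametric rate

$$\tfrac17\log\tfrac37+\tfrac27\log\tfrac67+\tfrac47\log\tfrac{12}7\approx0.143.$$

Let $N_j$ count the observations equal to $j$, and maximize the likelihood over the closed family $q_2\ge q_0\ge0$. Taking the closure matters only when $N_0=0$, an event whose probability $(2/3)^n$ is negligible here.

If $N_2\ge N_0$, the maximizer is the empirical distribution. If $N_2<N_0$, it has $q_2=q_0\le1/2$, since otherwise averaging these two coordinates would increase the likelihood. Hence the parametric test rejects exactly when $N_2/n\ge4/7$. By (7), its rate is

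$$\tfrac37\log\tfrac9{14}+\tfrac47\log\tfrac{12}7\approx0.119,$$

which is smaller by $\frac17\log\frac{32}{27}$.

**Example 2 (A second sample changes the rate).** Let $\Omega=\{0,1\}$, $A=\{1\}$, $f=1_A$ and $P_{0\xi}(A)=\xi$. Both versions of $\hat Q(A)$, as well as $\hat\xi$, are then relative frequencies. For $\xi=1/4$, $n_0=n$ and $I_{\min}=\log3$, Proposition 7 of [3] gives the rate $\frac12\log3$.

However, the test rejects whenever the null sample hits $A$ exactly once and the first sample hits it at least three times. This has null probability $(1-o(1))\frac n4(\frac34)^{n-1}$, so

$$\limsup_{n\to\infty}\Big(-\frac1n\log\alpha_n\Big)\le\log\frac43<\frac12\log3.$$

## 6. Discussion

The main theorem rests on four facts: the monotonicity of $I^+$, the value of its derivative, an upper tail bound, and a matching lower tail bound. In [3] the first two are proved separately and the last two are imported. Inserting a short proof of Cramér's theorem would still leave separate arguments. Here all four facts are read off from one convex function, $\log E_0[e^{\theta f}\mid A]$.

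No truncation, window, perturbation of the threshold or duality theorem is needed, and the nonparametric rate is a special case of the parametric one. The proofs in [9,10] cover more general tail problems than this argument does. That generality is not required here, because the threshold of the test is always a tilted mean.

Two extensions suggest themselves. Inequality (4) does not assume a product structure, so it can also be applied to dependent runs. It would also be useful to determine the correct general rates for the tests of Section 5, which is not attempted here.

## 7. Proofs

Apart from elementary calculus and integration, the first two proofs use only Slutsky's lemma and the central limit theorem: the mean $\bar Y$ of $n$ independent copies of a variable with expectation $\mu$ and finite variance $\sigma^2$ satisfies $\sqrt n(\bar Y-\mu)\xrightarrow{\mathcal L}N(0,\sigma^2)$.

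**Proof of Proposition 1.** Put

$$K(\theta)=I^+(\theta)+\Lambda(\theta)=\log E_0[e^{\theta f}\mid A].$$

This is the function $\Lambda$ of the measure $P_0(\cdot\mid A)$. Hence $K$ is continuous and convex, $K(0)=0$, and $K'(\theta)=E_\theta[f\mid A]\ge f_0$. It follows that

$$\Delta:=\frac{dI^+}{d\theta}=E_\theta[f-m(\theta)\mid A].$$

This is (3), and $\Delta>0$ because $f\ge f_0$ on $A$ while $f<f_0$ on $A^c$. Also,

$$\Delta^2\le E_\theta[(f-m(\theta))^2\mid A]\le v(\theta)/P_\theta(A).$$

Since $K'$ is nondecreasing and at least $f_0$,

$$\theta f_0\le K(\theta)\le\theta K'(\theta)=\theta m(\theta)+\theta\Delta.$$

When $f_0=m(\theta)$, subtracting $\theta m(\theta)$ and using (2) gives (4). Finally, $P_\theta(A^c)\le E_0[e^{\theta(f-f_0)}1_{A^c}]/P_0(A)\to0$ as $\theta\to\infty$, by dominated convergence. ∎

**Proof of Proposition 2.** The derivative $y-m(\theta)$ of $\theta y-\Lambda(\theta)$ is strictly decreasing. Therefore, for $0<\theta<\infty$,

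$$t(y)\ge\theta\iff y\ge m(\theta),\qquad t(y)=\theta\iff y=m(\theta). \tag{8}$$

*Parts (a) and (b).* If $G$ is differentiable at $\mu$, then $G(\bar Y)-G(\mu)=(G'(\mu)+o_p(1))(\bar Y-\mu)$. So $\sqrt n\,[G(\bar Y)-G(\mu)]$ is asymptotically normal with mean $0$ and variance $G'(\mu)^2\sigma^2$.

For (a), take $Y=f(X)$ and $G=I^+\circ t$. By (8), $t$ is the inverse of $m$ near $\mu=E_Qf=m(\theta^*)$. Thus (1) and (3) give

$$G'(\mu)=\frac{\operatorname{Cov}_{\theta^*}(f,1_A)}{P_{\theta^*}(A)\,v(\theta^*)}.$$

For (b), take $Y=1_A(X)$ and $G(y)=\log[y/P_0(A)]$, so that $G'(\mu)=1/Q(A)$ and $\sigma^2=Q(A)[1-Q(A)]$.

*Part (c).* Write $\theta=\theta_{\min}$. By (8), the supremum in (6) is attained at $\phi=\theta$, so by (2) it equals $D(P_\theta\Vert P_0)$. By (8) and the strict monotonicity of $I^+$, the parametric test has rejection region

$$R=\Big\{(x_1,\dots,x_n);\ \sum_{i=1}^nf(x_i)\ge n\,m(\theta)\Big\}.$$

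Regard $R$ as the target of a search on $\Omega^n$ with null distribution $P_0^n$ and specificity $\sum_if(x_i)$. The tilt of this search is $P_\theta^n$, with divergence $nC$. Under it, the specificity has mean $nm(\theta)$ and variance $nv(\theta)>0$. In particular, neither $R$ nor its complement is null. With $\beta_n=P_\theta^n(R)$, inequality (4) for this search reads

$$0\le\log\frac{\beta_n}{\alpha_n}-nC\le\theta\sqrt{\frac{n\,v(\theta)}{\beta_n}}.$$

Since $\beta_n\le1$, and $\beta_n\to1/2$ by the central limit theorem, (5) follows.

Finally, take $f=1_A$ and $f_0=1$. Then $m(\theta_{\min})=p_{\min}$, so $R$ is the rejection region of the nonparametric test. The density $dP_{\theta_{\min}}/dP_0$ equals $p_{\min}/P_0(A)$ on $A$ and $(1-p_{\min})/(1-P_0(A))$ on $A^c$. Hence (6) becomes (7). ∎

**Proof of Proposition 3.** Parts (a) and (b) rest on

$$\sqrt n\,\log[\hat Q(A)/q]\xrightarrow{\mathcal L}N(0,V_1). \tag{9}$$

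In the nonparametric case this is Proposition 2(b). The parametric case is the classical linearization of the likelihood equation [15], included for completeness.

The regularity conditions make $\sup_U\|\psi_\eta\|$ integrable under $Q$. Differentiating the divergence at its minimum therefore gives $E_Q\psi_{\eta^*}=0$. With probability tending to one, $\hat\eta\in U$, and then the likelihood equation reads

$$0=\bar\psi+H_n(\hat\eta-\eta^*),$$

where

$$\bar\psi=\frac1n\sum_i\psi_{\eta^*}(X_i),\qquad H_n=\frac1n\sum_i\int_0^1\psi'_{\eta^*+s(\hat\eta-\eta^*)}(X_i)\,ds.$$

Let $w_\delta=\sup_{\|\eta-\eta^*\|\le\delta}\|\psi'_\eta-\psi'_{\eta^*}\|$. When $\|\hat\eta-\eta^*\|\le\delta$, the matrix $H_n$ is within $n^{-1}\sum_iw_\delta(X_i)$ of $n^{-1}\sum_i\psi'_{\eta^*}(X_i)$. By dominated convergence, $E_Qw_\delta\to0$ as $\delta\to0$. The law of large numbers and the consistency of $\hat\eta$ now give $H_n\to H$ in probability.

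Since $\log P_\eta(A)$ has gradient $a$ at $\eta^*$,

$$\sqrt n\,\log[P_{\hat\eta}(A)/q]=-a^TH^{-1}\sqrt n\,\bar\psi+o_p(1),$$

and (9) follows from the central limit theorem.

Part (a) is (9), because $\hat I_n^+-I_q^+-B=\log[\hat Q(A)/q]$. For (b), write

$$\sqrt n(\hat I_{nn_0}^+-I_q^+)=\sqrt n\,\log\frac{\hat Q(A)}q-\sqrt{\frac n{n_0}}\,\sqrt{n_0}\,\log\frac{P_{0\hat\xi}(A)}{P_{0\xi}(A)}.$$

The two terms are independent and (9) applies to each, with $H_0^{-1}J_0H_0^{-1}=J_0^{-1}$ in the second.

For (c), the test rejects exactly when $\hat Q(A)\ge P_{0\max}(A)e^{I_{\min}}=p_{\min}e^{-B}$. It is therefore the test of Proposition 2 for $P_{0\xi}$, with threshold $I_{\min}-B$. ∎
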